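\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[noadjust]{cite}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mat}[1]{\mathbf{#1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

\begin{document}

\title{Polynomial-Time Recovery for Pre-Trained Low-Rank Tensor Decomposition: A Dichotomy and a Separation from the Untrained Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pre-trained low-rank tensor decomposition (PLTD) writes an image as $g(\mathcal S+\mathcal L)$, where $\mathcal S$ is a frozen feature tensor, $\mathcal L$ has low rank, and $g$ is an unknown network. Its existing error bound has the same form when $\mathcal S=0$ and comes with no efficient algorithm. We prove that the frozen tensor changes the computational complexity of recovery. Suppose that $\mathcal S$ has a nondegenerate stationary component, of any fixed strength. Then, for every fixed network with standard activations, an $n_1\times n_2$ image with a bounded rank-$r$ latent tensor can be recovered in polynomial time from $m$ entries per band, with mean squared error $O(rn\log n/m)$, where $n=n_1+n_2$. The rate is optimal up to the logarithm. The network need not be monotone or injective, and the latent tensor is worst case. If instead $\mathcal S=0$ and local pseudorandom generators exist, there is a fixed network for which no polynomial-time algorithm predicts the missing entries better than a constant. We also determine which Lipschitz transforms benefit. The only obstruction is a property that we call maskability. For unmaskable transforms one algorithm is consistent as soon as $m\gg rn\log n$, while for maskable transforms all low-degree predictors fail even when only one entry is missing.
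\end{abstract}

\section{Introduction}
\IEEEPARstart{D}{eep} tensor decomposition represents a multi-dimensional image by applying a neural network to a low-rank latent tensor \cite{luo}. The network removes the low-rank structure on which classical completion guarantees depend. The error bounds that replace them count parameters \cite{fan,fu}. They show that a model which fits the observations also fits the missing entries, but they do not show that such a model can be found.

Fu et al.\ \cite{fu} recently proposed PLTD, in which a tensor $\mathcal S$ extracted from a frozen vision model is added to the latent tensor:
\begin{equation}\label{eq:pltd}
\mathcal X=g(\mathcal S+\mathcal L).
\end{equation}
They report more accurate recovery and much faster optimization than with the same architecture and $\mathcal S=0$. Their theorem cannot distinguish these two cases, which have the same number of learnable parameters. This raises two questions. Can a frozen summand make an intractable recovery problem tractable? If so, for which transforms?

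We answer both questions. Since $\mathcal S$ is known and varies from pixel to pixel, each latent value $\ell$ is seen through a known random translate $g(s+\ell)$ of the transform. We show that suitable averages of these translates are almost linear in $\ell$, unless $g$ has a hidden form of periodicity. Recovery then reduces to a short sequence of ordinary low-rank approximations. The main results are the following.
\begin{enumerate}
\item We give a polynomial-time algorithm for \eqref{eq:pltd} whose error is optimal up to a logarithm for every fixed network with standard activations. It knows neither the weights nor the distribution of $\mathcal S$, and it tolerates noise and model error (Theorem~\ref{thm:upper} and Corollary~\ref{cor:net}).
\item Under a standard cryptographic assumption, we show that the untrained model admits no nontrivial polynomial-time recovery, even from a constant fraction of its entries (Theorem~\ref{thm:crypto}).
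\item We identify the condition on $g$ that the algorithm needs, and prove an unconditional low-degree lower bound for every $g$ that violates it (Theorem~\ref{thm:lower}).
\end{enumerate}

Section~\ref{sec:rel} discusses earlier work, and Section~\ref{sec:not} fixes notation. Section~\ref{sec:main} contains the algorithm and the theorems. Section~\ref{sec:dis} treats optimality, examples and limitations, and Section~\ref{sec:con} concludes. The proofs are in the appendices.

\section{Related Work}\label{sec:rel}
\subsection{Completion Without a Pre-Trained Term}
For a linear transform, the rate $rn\log n/m$ is classical \cite{klt}. Efficient algorithms are also known for monotone scalar links, either given \cite{dav} or unknown \cite{ganti}. For non-monotone links, polynomial lifting \cite{ongie} and spectral methods \cite{xu} rely on polynomial representation or approximation. Applied here with degree $q$, this gives an effective rank of order $r^q$. To our knowledge, no earlier efficient method handles general networks with a sample size linear in $r$.

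Completion is known to be hard for adversarial masks \cite{hardt}. Our Theorem~\ref{thm:crypto} concerns random masks. It adapts the reductions of Daniely and Vardi \cite{dv} from local pseudorandom generators, and it is close in spirit to pseudorandom synthesizers \cite{nr}. Theorem~\ref{thm:lower} uses the low-degree framework \cite{sw,kun} and the unique-neighbor argument for limited independence \cite{siegel}.

\subsection{Side Information and Random Shifts}
Side information helps linear tensor completion when it is correlated with the unknown factors \cite{yuxi,ling}. Pre-training helps in single-index models when it supplies a correlated initialization \cite{jjs}. In our setting, $\mathcal S$ may be independent of $\mathcal L$.

The closest precedent for our mechanism is the special regressor of Lewbel \cite{lewbel}, or equivalently dithering in quantized estimation \cite{chen}. There a random offset linearizes a threshold or a quantizer. We determine which unknown multivariate maps can be linearized in this way. A single random shift of a Gaussian or product input distribution is also known to simplify learning \cite{kt,cmm}. Those results use the input distribution, whereas our low-rank factors are arbitrary. Finding latent directions one after another is an idea from multi-index learning \cite{abbe,dikz}, and our iteration is a form of singular value projection \cite{svp}.

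\section{Notation and Preliminaries}\label{sec:not}
Pixels are indexed by $p\in[n_1]\times[n_2]$. We put $N=n_1n_2$ and $n=n_1+n_2$. The Euclidean norm is $|\cdot|$. For an array $z=(z_p)$ of scalars or vectors, $\|z\|^2=N^{-1}\sum_p|z_p|^2$. The matrix $\mat 1_p$ has a one at $p$ and zeros elsewhere. For a matrix $\mat A$, define the norm
\[
\|\mat A\|_{(\rho)}=\max\{\langle \mat V,\mat A\rangle:\operatorname{rank}\mat V\le\rho,\ \|\mat V\|_F\le1\}.
\]
It is at most $\|\mat A\|_F$ and at most $\sqrt\rho\,\|\mat A\|_{\rm op}$.

\begin{definition}[Transform]
A transform is a Lipschitz map $g:\R^D\to[-1,1]$. It acts on a latent tensor by being applied, at each pixel $p$, to the vector of the $D$ entries in a fixed window around $p$, across all channels and with circular padding. This vector is the \emph{patch} at $p$. We put
\[
\dist(g,g')=\sup_x\frac{|g(x)-g'(x)|}{1+|x|}.
\]
\end{definition}

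A \emph{standard network} is a feedforward network with activations among ReLU, LeakyReLU, sigmoid, tanh, softplus and GELU, whose output is clipped to $[-1,1]$ or passed through tanh. Each output band of the networks in \cite{fu}, clipped to the image range, is of this form. We recover the bands separately, so from now on the image is a single band $\hat{\mat X}\in[-1,1]^{n_1\times n_2}$.

\begin{definition}[Maskable Transform]\label{def:mask}
A transform $g$ is \emph{maskable} if there are a subspace $U\subseteq\R^D$ and a random vector $Z\in U$ such that
\begin{enumerate}
\item[(i)] $g(x+u+Z)$ and $g(x+Z)$ have the same law for all $x\in\R^D$ and $u\in U$;
\item[(ii)] $g(x+u)\ne g(x)$ for some $x\in\R^D$ and $u\in U$.
\end{enumerate}
\end{definition}

Thus $g$ depends on the directions in $U$, but adding $Z$ hides that dependence exactly. The cosine is maskable, with $Z$ uniform on a period.

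\begin{definition}[Simple Function]
A function on a Euclidean space is \emph{simple} if it is continuous, compactly supported, and piecewise affine on a finite triangulation with rational vertices and values.
\end{definition}

Simple functions are countable and uniformly dense among continuous functions of compact support.

\section{Proposed Method}\label{sec:main}
\subsection{Recovery Model}
\begin{assumption}[Pre-Trained Tensor]\label{ass:S}
We are given $\mathcal S=\mathcal S^0+\mathcal S^1$, with patches $c_p+s_p$. The coarse part $\mathcal S^0$ is any deterministic tensor with $|c_p|\le a$, where $a\ge1$. The fine part $\mathcal S^1$ is random. Its patches have a common unknown law $\pi$ with a density and a finite second moment. The pixels can be split into $\chi$ classes so that the $s_p$ within each class are independent.
\end{assumption}

We also require one of the following:
\begin{itemize}
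\item[(A)] the density of $\pi$ is positive almost everywhere;
\item[(B)] the transform $g$ is real-analytic.
\end{itemize}
For example, take a stationary field of finite variance and finite dependence range, and add independent Gaussian noise of any positive variance. Then (A) holds and $\chi$ is constant. Under (B), $\pi$ may be supported in an arbitrarily small ball.

Every frontal slice of $\mathcal L$ has rank at most $r$, where $r\ge1$. This covers all four latent formats of \cite{fu}. The patches of $\mathcal L$ are denoted by $\ell_p$. Both $\mathcal L$ and $\hat{\mat X}$ may depend on $\mathcal S$ in any way.

We observe $m\le N$ pairs $(p,y)$ with
\[
y=\hat{\mat X}(p)+\xi .
\]
The pixels are uniform, and $\xi\sim N(0,\sigma^2)$ with known $\sigma\in[0,1]$. All pixels and noises are independent of each other and of $(\mathcal S,\mathcal L,\hat{\mat X})$.

\subsection{Solving Algorithm}
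The simplest case is the identity behind \cite{lewbel}. Let $D=1$, with $g=0$ on $(-\infty,0]$ and $g=1$ on $[1,\infty)$, and let $s$ be uniform on $[-1,1]$. Then
\[
2\,\E g(s+\ell)=\ell+\textstyle\int_0^1g\qquad(0\le\ell\le1),
\]
however $g$ oscillates in between. In general no such identity is available. We use a current latent estimate to turn each observation into a \emph{pseudo-label}, whose mean is a better estimate.

\begin{definition}[Rule]
A rule consists of an integer $0\le d\le D$, a rational matrix $\mat B\in\R^{D\times d}$ and, for each $j\le d$, the following:
\begin{itemize}
\item a positive integer $a_j$;
\item a function $\varphi_j(y)=\cos(\omega_jy)$ or $\sin(\omega_jy)$, with $\omega_j\in\mathbb Q$;
\item a simple function $W_j$ on $\R^D\times\R^D$.
\end{itemize}
\end{definition}

There are countably many rules, and we fix an enumeration by description length. For $e\in\R^d$, let $[e]$ be $e$ with its $j$th coordinate clipped to $[-a_j,a_j]$. Given a trial transform $g'$, the pseudo-labels are
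\begin{multline}\label{eq:F}
F_j(y,c,s,e)=[e]_j+W_j(s,x)\big(e^{\sigma^2\omega_j^2/2}\varphi_j(y)\\
-\varphi_j(g'(s+x))\big),\qquad x=c+\mat B[e].
\end{multline}
Algorithm~\ref{alg} alternates between forming pseudo-labels and truncating their rank. It selects the rule and $g'$ on held-out samples. Its cost is dominated by $O(|\mathfrak G|\log^2n)$ truncated singular value decompositions (SVDs). As usual, we count operations on real numbers.

\begin{algorithm}[t]
\caption{Recovery by pseudo-labels.}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} The samples, $(c_p,s_p)_p$, $r$, $\sigma$, and a finite set $\mathfrak G$ of transforms.
\STATE Put $m_0=\lceil rn\log n\rceil$ and $T=\lfloor\log_2(m/m_0)\rfloor-2$. If $T<1$, return $0$.
\STATE Form disjoint batches of sizes $m_t=2^tm_0$, $t=1,\dots,T$. Hold out the rest, which is at least $m/2$ samples.
\FOR{each of the first $\lceil\log n\rceil$ rules and each $g'\in\mathfrak G$}
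\STATE Set $\mat E_1=\dots=\mat E_d=0$, and write $e_p=(\mat E_j(p))_{j\le d}$.
\FOR{$t=1,\dots,T$}
\STATE For all $j$, set $\mat A_j=\frac N{m_t}\sum F_j(y,c_p,s_p,e_p)\mat 1_p$, summing over $(p,y)$ in batch $t$.
\STATE For all $j$, let $\mat E_j$ be a best Frobenius approximation of $\mat A_j$ of rank at most $Dr$.
\ENDFOR
\STATE Record the candidate $p\mapsto g'(c_p+s_p+\mat B[e_p])$.
\ENDFOR
\STATE \textbf{Output:} The candidate $\mat X$ with the least squared error on the held-out samples.
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Error Bound}
\begin{theorem}[Efficient Recovery]\label{thm:upper}
Let $g$ be unmaskable, and suppose that Assumption~\ref{ass:S} and either (A) or (B) hold. Put $\gamma=\min_{g'\in\mathfrak G}\dist(g,g')$ and
\begin{multline*}
\mathcal R=\E\|\hat{\mat X}-g(\mathcal S+\mathcal L)\|^2+\gamma^2\\
+\frac{rn\log n+\log|\mathfrak G|}{m}+\frac{\chi\, rn\log n}{N}.
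\end{multline*}
The output of Algorithm~\ref{alg} satisfies the following bounds.
\begin{enumerate}
\item[(i)] If $\max_p|\ell_p|\le a$, then
\[
\E\|\mat X-\hat{\mat X}\|^2\le C(g,\pi,a)\,\mathcal R .
\]
\item[(ii)] If (A) holds and $N^{-1}\sum_p|\ell_p|^4\le a^4$, then for every $\epsilon>0$,
\[
\E\|\mat X-\hat{\mat X}\|^2\le\epsilon+C(g,\pi,a,\epsilon)\,\mathcal R .
\]
\end{enumerate}
\end{theorem}

The constants do not depend on $n_1,n_2,r,m$ or $\chi$. Spatial dependence in $\mathcal S$ does not affect the rate while $\chi\le N/m$.

\begin{corollary}[All Standard Networks]\label{cor:net}
Every standard network is unmaskable. Let $\mathfrak N$ be the set of standard networks with a fixed architecture and $H$ weights in a fixed compact interval. Suppose that Assumption~\ref{ass:S} holds with $\chi\le N/m$, and that (A) holds or all members of $\mathfrak N$ are analytic. Let $\hat{\mat X}=g(\mathcal S+\mathcal L)$ with unknown $g\in\mathfrak N$ and $\max_p|\ell_p|\le a$.
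\begin{enumerate}
\item[(i)] With a weight grid $\mathfrak G$ of size $n^{O(H)}$,
\[
\E\|\mat X-\hat{\mat X}\|^2\le C(g,\mathfrak N,\pi,a)\,\frac{rn\log n}{m}.
\]
\item[(ii)] For every $\epsilon>0$ there are a constant $C$ and a finite set $\mathfrak G$, depending only on $(\mathfrak N,\pi,a,\epsilon)$, such that $m\ge Crn\log n$ implies $\E\|\mat X-\hat{\mat X}\|^2\le\epsilon$ for all $g\in\mathfrak N$. The algorithm then uses $O(\log^2n)$ SVDs.
\end{enumerate}
\end{corollary}

\subsection{Computational Lower Bounds}
We first remove the pre-trained tensor. The following assumption originates in Goldreich's construction \cite{gold} and is widely used in cryptography and learning theory \cite{jls,dv}.

\begin{assumption}[Local Pseudorandom Generators]\label{ass:prg}
For every integer $K\ge2$ there are a constant $k$ and maps $\Pi_r:\{0,1\}^r\to\{0,1\}^{r^K}$ with two properties. Each output bit depends on at most $k$ input bits. Polynomial-size circuits distinguish the image of a uniform seed from a uniform string with advantage $o(1)$.
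\end{assumption}

\begin{theorem}[The Untrained Model Is Hard]\label{thm:crypto}
Under Assumption~\ref{ass:prg}, for every integer $K\ge2$ there is a fixed standard network $g:\R\to[-1,1]$ with the following property. For $n_1=n_2=r^K$ there is a random matrix $\mat L$, with entries in $[0,1]$ and rank at most $r+1$, such that $\hat{\mat X}=g(\mat L)$ has entries $\pm\frac12$ and every polynomial-time algorithm given $m\le N$ noiseless samples has
\[
\E\|\mat X-\hat{\mat X}\|^2\ge\tfrac14(1-1/N)^m-o(1)\qquad(r\to\infty).
\]
The network has one hidden layer, and it can be taken to be a ReLU network or an analytic tanh network.
\end{theorem}

The main term is the error of writing $0$ in every unobserved entry.

\begin{remark}[Separation]
Keep this $g$ and this $\mat L$, and add a known $\mathcal S$ with independent $N(0,\delta^2)$ entries, for any fixed $\delta>0$. For the tanh network, entries uniform on $[-\delta,\delta]$ also suffice. Corollary~\ref{cor:net} now gives any fixed accuracy from $O(N^{1/2+1/(2K)}\log N)$ entries, whereas $N$ samples did not suffice without $\mathcal S$. The difficulty was purely computational. Indeed, by Lemma~\ref{lem:select}, exhaustive search over a net of low-rank matrices has error $O(rn\log n/m)$ even when $\mathcal S=0$.
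\end{remark}

We next keep $\mathcal S$ and drop the condition on $g$. A predictor of $\hat{\mat X}(p)$ has \emph{degree at most $q$} if it is a sum of square-integrable terms, each an arbitrary function of $\mathcal S$ and of at most $q$ other entries of $\hat{\mat X}$. This includes all square-integrable monomials of degree $q$ in those entries, with coefficients depending on $\mathcal S$.

\begin{theorem}[Maskable Transforms Remain Hard]\label{thm:lower}
Let $g$ be maskable and act with a $1\times1$ window. Let $\mathcal S^0=0$, and let the $s_p$ be independent with a law satisfying (A). For every integer $K\ge2$ there are constants $a,v>0$ such that the following holds for large $r$ and $n_1=n_2=r^K$.

There is a random $\mathcal L$, independent of $\mathcal S$, whose slices have rank at most $r$ and which satisfies $N^{-1}\sum_p|\ell_p|^4\le a^4$ with probability $1-O(1/n)$. For $\hat{\mat X}=g(\mathcal S+\mathcal L)$ and every pixel $p$, every predictor of degree at most $\sqrt r$ has mean squared error at least $v$. A function of $s_p$ alone attains $v$.
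\end{theorem}

\begin{remark}[Dichotomy]
Let $\mathfrak G$ consist of the first $\lceil\log n\rceil$ simple functions with values in $[-1,1]$. Then $\gamma\to0$ for every transform, and Algorithm~\ref{alg} uses $O(\log^3n)$ SVDs and no information about $g$. Consider the model of Theorem~\ref{thm:lower} with an arbitrary transform. If $g$ is unmaskable, Theorem~\ref{thm:upper}(ii) shows that the error tends to zero whenever $m/(rn\log n)\to\infty$, for every $a$. If $g$ is maskable, then for some $a$, predictors of degree $\sqrt r$ gain nothing from all the other entries of the image.
\end{remark}

\section{Discussion}\label{sec:dis}
\subsection{Optimality of the Rate}
A standard argument shows that $rn/m$ cannot be improved, even when $g$ is known and $\sigma=0$. Take a nonconstant $g$ with a $1\times1$ window and $\mathcal S^0=0$. Let $n_1\le n_2$ and $rn_2\le m\le N/2$. Under (A) or (B), some $u$ with $|u|\le a$ has $b=\int(g(s+u)-g(s))^2d\pi>0$.

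Choose $r$ disjoint groups of $\lfloor N/(2m)\rfloor$ rows. On each block formed by a group and a column, let $\ell_p$ be $0$ or $u$ according to an independent fair coin, and let $\ell_p=0$ elsewhere. The slices have rank at most $r$. The blocks cover at least a fraction $rn_2/(4m)$ of the pixels, and each is unobserved with probability at least $1/2$. Every estimator therefore has error at least $b\,rn_2/(32m)$.

\subsection{Maskability Beyond Periodicity}
The function $g(x)=\cos(x+2\arctan x)$ is not periodic, but it is maskable. It is the real part of $\Theta(x)=e^{ix}(1+ix)/(1-ix)$. The fraction is bounded and holomorphic in the upper half-plane, so $\Theta^j$ has spectrum in $[j,\infty)$. Let the density of $Z$ be a Schwartz function with Fourier transform supported in $[-\frac12,\frac12]$. Then $\E\Theta(x+Z)^j=0$ for all $j\ge1$. Hence $\Theta(x+Z)$ is uniform on the unit circle for every $x$.

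\subsection{Scope and Limitations}
The split in Assumption~\ref{ass:S} need not be known exactly. Suppose that we use estimates $\tilde c_p$ computed from $\mathcal S$, with $\tilde s_p=c_p+s_p-\tilde c_p$. Only the Lipschitz factor $W_j$ in \eqref{eq:F} changes. This adds $C\|\tilde c-c\|$ to \eqref{eq:t3}, and hence $\E\|\tilde c-c\|^2$ to $\mathcal R$. Zero padding alters $O(n)$ pixels and adds $O(n/N)$ to the first term of $\mathcal R$.

The results have four limitations. First, the constants are not explicit and may be very large. Algorithm~\ref{alg} establishes tractability, and we prove nothing about the Adam solver of \cite{fu}. Second, Theorem~\ref{thm:crypto} is conditional, and Theorem~\ref{thm:lower} concerns low-degree predictors rather than all efficient algorithms. Third, Assumption~\ref{ass:S} is a model that we have not tested on real features. We also require $\mathcal S$ to be independent of the fitting mask and $rn\log n$ to be small compared with $m$, and the experiments in \cite{fu} satisfy neither condition. Fourth, the separation compares two model classes. The benefit it identifies comes from the variability of $\mathcal S$, and is distinct from any benefit of its semantic content.

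\section{Conclusion}\label{sec:con}
A frozen latent tensor can decide whether deep tensor decomposition is computationally feasible. When it has a nondegenerate stationary component, every standard network admits polynomial-time recovery at the rate of linear low-rank completion. Without it, a single hidden layer can make recovery cryptographically hard. Among Lipschitz transforms, the remaining obstruction is maskability. Explicit constants, and a corresponding theorem for gradient methods, remain open.

\appendices
\section{Linearizing the Transform}
We first show that networks are unmaskable. We then extract one almost linear function from an unmaskable transform, and combine such functions into a contracting rule.

\begin{lemma}\label{lem:tame}
Every standard network is unmaskable.
\end{lemma}
\begin{proof}
Standard networks are definable in the Pfaffian closure of the real field, which contains the exponential and error functions and is o-minimal \cite{speis}. In an o-minimal structure, pointwise limits of definable families are definable, and every definable function of one variable is eventually monotone \cite{vdd}.

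Suppose that $U$ and $Z$ satisfy Definition~\ref{def:mask}(i). Fix $x$ and a basis $v_1,\dots,v_q$ of $U$. For $u\in U$, put
\[
f_0(u)=g(x+u),\qquad f_i(u)=\lim_{t\to\infty}f_{i-1}(u+tv_i).
\]
The limits exist because the functions are bounded and definable. Each $f_i$ is invariant along $v_1,\dots,v_i$, so $f_q$ is a constant $b$.

By induction and pointwise convergence, $f_i(u+Z)$ has the law of $f_0(Z)$ for all $i$ and $u$. Hence, for each $u$, $f_0(u+Z)=b$ almost surely. Fix $z_0$ in the support of $Z$. Continuity gives $f_0(u+z_0)=b$ for all $u\in U$. So $g$ is constant on $x+U$ for every $x$, and (ii) fails.
\end{proof}

For a nonzero subspace $U$, fix a Schwartz probability density $\kappa$ on $U$ whose Fourier transform is supported in the unit ball. It can be taken to be the squared modulus of a Schwartz function with spectrum in the ball of radius $1/2$. Write $\kappa_\lambda(z)=\lambda^{\dim U}\kappa(\lambda z)$. The next proof normalizes a function near its supremum, a device that goes back to Beurling \cite{beur}.

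\begin{lemma}\label{lem:lin}
Let $g$ be unmaskable and not invariant along the subspace $U$. There is a unit vector $\nu\in U$ with the following property. For every $\eta>0$ there are a sine or cosine $\varphi$ of rational frequency and $w\in L^1(\R^D)$ such that $h(x)=\int\varphi(g(u+x))w(u)\,du$ satisfies
\[
|h(x)-h(0)-\nu\cdot x|\le\eta(|x|+|x|^2)\qquad(x\in U).
\]
\end{lemma}
\begin{proof}
Let $Z$ have density $\kappa_\lambda$. Definition~\ref{def:mask}(i) must fail for this $Z$. A law is determined by its characteristic function at rational points. Hence for some $\varphi$ the function $\Phi(x)=\E\varphi(g(x+Z))$ is not invariant along $U$. Its gradient along $U$,
\[
\nabla_U\Phi(x)=-\int_U\varphi(g(x+z))\nabla\kappa_\lambda(z)\,dz,
\]
is bounded and continuous on $\R^D$. So $b=\sup_{\R^D}|\nabla_U\Phi|$ lies in $(0,\infty)$.

Let $\zeta$ be a real Schwartz function on $U$ whose Fourier transform equals $1$ on the unit ball. With the same scaling, $\kappa_\lambda=\kappa_\lambda*\zeta_\lambda$, and therefore
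\[
\nabla_U\Phi(x)=\int_U\nabla_U\Phi(x+z)\zeta_\lambda(z)\,dz.
\]
Differentiating $\zeta_\lambda$ gives Bernstein's inequality $\|\nabla_U^2\Phi\|_{\rm op}\le C_0\lambda b$ everywhere, with $C_0=\|\nabla\zeta\|_{L^1}$.

Choose a small ball in $\R^D$ on which the average $v$ of $\nabla_U\Phi$ has $|v|\ge b/2$. Let $Y$ be uniform on this ball and independent of $Z$. Put $h(x)=\E\Phi(Y+x)/|v|$. This has the required form, with $|v|w$ the density of $Y+Z$. With $\nu_\lambda=v/|v|$, Taylor's theorem gives
\[
|h(x)-h(0)-\nu_\lambda\cdot x|\le C_0\lambda|x|^2\qquad(x\in U).
\]
Take for $\nu$ a limit point of $\nu_\lambda$ as $\lambda\to0$.
\end{proof}

Given a rule, put $f_j=\varphi_j\circ g$. For $e^*,e\in\R^d$, write $x=c+\mat B[e]$ and $z=e^*-[e]$, and define
\begin{align*}
G_j(c,s,e^*,e)&=[e]_j+W_j(s,x)\\
&\quad\times\big(f_j(s+x+\mat Bz)-f_j(s+x)\big),\\
H_j(c,e^*,e)&=\int G_j(c,s,e^*,e)\,d\pi(s).
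\end{align*}
Thus $H=(H_j)_{j\le d}$ is the mean pseudo-label when $g'=g$ and the true latent patch is $\mat Be^*$. For weights $M_j\ge1$, put $|z|_M^2=\sum_jM_j^2z_j^2$. Finally, let
\[
\psi(e^*)=|e^*|^2\,\mathbf 1\{|e^*|>2a\}.
\]

\begin{lemma}\label{lem:rule}
Let $g$ be unmaskable, let (A) or (B) hold, and let $0<\epsilon\le1$. There are a rule, weights $M_j\ge1$ and a matrix $\mat P\in\R^{d\times D}$ such that $\|\mat B\|_{\rm op},\|\mat P\|_{\rm op}\le2$ and
\begin{align}
g(u+\ell)&=g(u+\mat B\mat P\ell)\quad(u,\ell\in\R^D),\label{eq:rep}\\
|e^*-[e]|_M&\le|e^*-e|_M+\epsilon\psi(e^*),\label{eq:clip}\\
|H(c,e^*,e)-e^*|_M&\le\tfrac14|e^*-[e]|_M+\epsilon\psi(e^*).\label{eq:contr}
\end{align}
Here $|c|\le a$ and $e\in\R^d$ are arbitrary. Under (A), $e^*$ is arbitrary, and under (B) we require $|e^*|\le2a$.
\end{lemma}
\begin{proof}
\emph{Step 1: directions.} Let $U_0$ be the largest subspace along which $g$ is invariant. Put $U_1=U_0^\perp$ and $d=\dim U_1$. If $d=0$, then $g$ is constant and the empty rule works. Otherwise, $g$ is not invariant along any nonzero subspace of $U_1$. Let $\nu_j$ be the vector given by Lemma~\ref{lem:lin} for $U_j$, and put $U_{j+1}=U_j\cap\nu_j^\perp$. The matrix $\mat B_0=[\nu_1,\dots,\nu_d]$ has orthonormal columns, and $U_j=\operatorname{span}(\nu_j,\dots,\nu_d)$.

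\emph{Step 2: weights.} Put $M_d=1$ and $a_{d+1}=1$. For $j=d,\dots,1$ in this order, choose an integer
\[
a_j\ge\max\{2a,\ dM_j/\epsilon,\ a_{j+1}\}.
\]
Apply Lemma~\ref{lem:lin} to $U_j$ with $\eta_j=\epsilon/(64d^2a_jM_j)$, obtaining $\varphi_j,w_j,h_j$. Since $w_j$ is integrable, $h_j$ has a Lipschitz constant $\Lambda_j\ge1$ on $\R^D$. Put $M_{j-1}=16d\Lambda_jM_j$. The last of these numbers, $M_0$, serves only as a tolerance.

Write $\psi=\psi(e^*)$. Clipping is nonexpansive in each coordinate, and $|e_i^*-[e^*]_i|\le\psi/a_i\le\epsilon\psi/(dM_i)$. This proves \eqref{eq:clip}.

Fix $j$ and split $z=z'+z''$, where $z'$ keeps the coordinates $i<j$. Let $i\ge j$. If $|e_i^*|\le a_i$, then $z_i^2\le2a_j|z|$. Otherwise $|z_i|\le2|e^*_i|$ and $z_i^2\le4\psi$. Therefore
\[
|z''|+|z''|^2\le4da_j(|z|+\psi).
\]
Since $\mat B_0z''\in U_j$, Lemma~\ref{lem:lin} gives
\[
M_j|h_j(\mat B_0z'')-h_j(0)-z_j|\le\frac{\epsilon(|z|+\psi)}{16d}.
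\]
The weights decrease with their index, so $|z'|\le|z|_M/M_{j-1}$ and
\[
M_j|h_j(\mat B_0z)-h_j(\mat B_0z'')|\le M_j\Lambda_j|z'|\le\frac{|z|_M}{16d}.
\]
Choose a rational $\mat B$ with $\|\mat B-\mat B_0\|_{\rm op}\le1/M_0$. Then $M_j|h_j(\mat Bz)-h_j(\mat B_0z)|\le|z|/(16d)$. Adding the three bounds gives
\begin{equation}\label{eq:hj}
M_j|h_j(\mat Bz)-h_j(0)-z_j|\le\frac{3|z|_M+\epsilon\psi}{16d}.
\end{equation}
Put $\mat P=(\mat B_0^\top\mat B)^{-1}\mat B_0^\top$. The norm bounds hold because $M_0\ge16$. Also $\mat B_0^\top(\ell-\mat B\mat P\ell)=0$, so $\ell-\mat B\mat P\ell\in U_0$. This proves \eqref{eq:rep}.

\emph{Step 3: the functions $W_j$.} We claim that there is a simple $W_j$ with
\begin{equation}\label{eq:W}
\big|H_j-[e]_j-\big(h_j(\mat Bz)-h_j(0)\big)\big|\le|z|/M_0 .
\end{equation}
Together with \eqref{eq:hj}, this gives $M_j|H_j-e_j^*|\le|z|_M/(4d)+\epsilon\psi/d$. Summing over $j$ then proves \eqref{eq:contr}.

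Let $Q$ be a closed ball containing all possible values of $x$ and, under (B), all possible values of $x+\mat Bz=c+\mat Be^*$. A change of variables gives
\begin{multline}\label{eq:cv}
h_j(\mat Bz)-h_j(0)\\=\int w_j(s+x)\big(f_j(s+x+\mat Bz)-f_j(s+x)\big)\,ds .
\end{multline}

Suppose that (A) holds, and let $\varrho$ be the density of $\pi$. By \eqref{eq:cv}, the choice $W_j(s,x)=w_j(s+x)/\varrho(s)$ would make the left side of \eqref{eq:W} zero. The map $x\mapsto w_j(\cdot+x)/\varrho$ is continuous from $Q$ to $L^1(\pi)$. By a partition of unity, it is a uniform limit of finite sums $\sum_i\theta_i(x)v_i(s)$ with $\theta_i,v_i\in C_c(\R^D)$. It can therefore be approximated by a simple function to any accuracy $\delta$ in $L^1(\pi)$, uniformly in $x\in Q$. The resulting error in \eqref{eq:W} is at most $2\delta\Lip(f_j)|z|$, which proves the claim.

Suppose that (B) holds. For $v\in C_c(\R^D)$ and $x\in Q$, define elements of $C(Q;\R^D)$ by
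\begin{align*}
Jv(u)&=\int v(s)\nabla f_j(s+u)\,d\pi(s),\\
J_x(u)&=\int w_j(s+x)\nabla f_j(s+u)\,ds .
\end{align*}
Let $\mu$ be a finite vector measure on $Q$ that annihilates every $Jv$. The function $s\mapsto\int_Q\nabla f_j(s+u)\cdot d\mu(u)$ is real-analytic, since $Q$ is compact. It vanishes $\pi$-almost everywhere, hence on a set of positive Lebesgue measure, hence identically. By Fubini's theorem, $\mu$ annihilates $J_x$.

By the Hahn--Banach theorem, each $J_x$ lies in the closure of the range of $J$. The map $x\mapsto J_x$ is continuous, because $\nabla f_j$ is bounded and $w_j$ is integrable. A partition of unity and uniform approximation give a simple $W_j$ with
\[
\sup_{x,u\in Q}|(JW_j(\cdot,x))(u)-J_x(u)|\le1/(2M_0).
\]
Integrate in $u$ along the segment from $x$ to $x+\mat Bz$, whose length is at most $2|z|$. With \eqref{eq:cv}, this gives \eqref{eq:W}.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper} and Corollary~\ref{cor:net}}
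Put $\rho=Dr$. The next lemma is uniform over low-rank arguments. This is what allows $\mathcal L$ and the iterates to depend on $\mathcal S$.

\begin{lemma}\label{lem:unif}
Fix $q$ and $b\ge1$. For each pixel, let $\Psi_p:\R^D\times\R^q\to[-b,b]$ be deterministic and $b$-Lipschitz in its second argument. For an array $z=(z_p)$, put
\[
\mat\Gamma_z(p)=\Psi_p(s_p,z_p)-\int\Psi_p(s,z_p)\,d\pi(s).
\]
With probability at least $1-n^{-2}$,
\[
\|\mat\Gamma_z\|_{(2\rho)}\le C(q,b)\sqrt{\chi\rho n\log n}
\]
for all $z$ whose $q$ slices have rank at most $\rho$ and Frobenius norm at most $bN$.
\end{lemma}
\begin{proof}
Fix $z$ and $\mat V$ with $\|\mat V\|_F\le1$. As in \cite{janson}, apply H\"older's inequality across the $\chi$ classes and Hoeffding's lemma within each class. This gives
\[
\E\exp(\lambda\langle\mat V,\mat\Gamma_z\rangle)\le\exp(\chi b^2\lambda^2/2).
\]
Hence $\langle\mat V,\mat\Gamma_z\rangle$ exceeds $u>0$ with probability at most $\exp(-u^2/(2\chi b^2))$.

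The matrices of rank at most $\rho$ and unit Frobenius norm have a $\delta$-net of size at most $(9/\delta)^{(n+1)\rho}$ \cite[Lemma 3.1]{cp}. Discretizing the norm as well, we obtain $(1/n)$-nets for each slice of $z$ and for $\mat V$ of rank at most $2\rho$. Their product has logarithmic size at most $C\rho n\log n$. Rounding to these nets changes $\langle\mat V,\mat\Gamma_z\rangle$ by at most $2b(\sqrt N+\sqrt q)/n\le C$. A union bound completes the proof.
\end{proof}

\begin{lemma}\label{lem:select}
Let $\mat X_1,\dots,\mat X_q$ be fixed matrices with entries in $[-1,1]$. Let $\mat X$ be the one with the least squared error on $m'$ fresh samples. Then
\[
\E\|\mat X-\hat{\mat X}\|^2\le4\min_i\|\mat X_i-\hat{\mat X}\|^2+\frac{16\log q}{m'}.
\]
\end{lemma}
\begin{proof}
This is the standard hold-out argument. Put $R_i=\|\mat X_i-\hat{\mat X}\|^2$. For one sample, let $u=\mat X_i(p)-\hat{\mat X}(p)$, so that the excess loss is $V_i=u^2-2\xi u$. Since $\sigma\le1$ and $|u|\le2$,
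\[
\E e^{-V_i/4}\le\E e^{-u^2/8}\le1-R_i/16\le e^{-R_i/16}.
\]
Let $\bar V_i$ be the sample mean. Then $\E\exp(m'(R_i/16-\bar V_i/4))\le1$, and Jensen's inequality gives
\[
\E\max_i(R_i/16-\bar V_i/4)\le(\log q)/m'.
\]
The selected index minimizes $\bar V_i$, and $\E\min_i\bar V_i\le\min_iR_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take the rule of Lemma~\ref{lem:rule} with parameter $\epsilon_0\in(0,1]$. Below, $C$ may depend on $g,\pi,a$ and $\epsilon_0$. The squared error is always at most $4$, and $\mathcal R\ge rn\log n/m\ge1/n$. We may therefore assume that $m\ge8m_0$ and that $n$ is so large that the algorithm tries this rule. Consider its run with a $g'$ attaining $\gamma$.

Put $e_p^*=\mat P\ell_p$, with slices $\mat E_j^*$. Each coordinate of $(\ell_p)$ is a cyclic shift of a slice of $\mathcal L$, so $\operatorname{rank}\mat E_j^*\le\rho$. Moreover $\|e^*\|\le2a$ and $\|\psi(e^*)\|\le\tau$, where $\tau=0$ in case (i) and $\tau=4a^2$ in case (ii). Let
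\[
\Delta=\|\hat{\mat X}-g(\mathcal S+\mathcal L)\|,\qquad
\delta_t^2=\sum_jM_j^2\|\mat E_j^t-\mat E_j^*\|^2,
\]
where $\mat E_j^t$ is the iterate after round $t$. Then $\delta_0\le C$. The pseudo-labels are bounded by $C$, so $\|\mat E_j^t\|_F\le CN$.

Since $\|\mat A_j-\mat E_j^t\|_F\le\|\mat A_j-\mat E_j^*\|_F$, we have
\[
\|\mat E_j^t-\mat E_j^*\|_F^2\le2\langle\mat A_j-\mat E_j^*,\mat E_j^t-\mat E_j^*\rangle,
\]
and consequently
\begin{equation}\label{eq:svd}
\|\mat E_j^t-\mat E_j^*\|_F\le2\|\mat A_j-\mat E_j^*\|_{(2\rho)}.
\end{equation}
Let $\bar{\mat A}_j$ be the expectation of $\mat A_j$ given $\mathcal S,\mathcal L,\hat{\mat X}$ and the earlier batches. Let $\mat G_j$ and $\mat H_j$ have entries $G_j(c_p,s_p,e_p^*,e_p^{t-1})$ and $H_j(c_p,e_p^*,e_p^{t-1})$. We bound the four terms in
\begin{multline*}
\mat A_j-\mat E_j^*=(\mat H_j-\mat E_j^*)+(\mat G_j-\mat H_j)\\
+(\bar{\mat A}_j-\mat G_j)+(\mat A_j-\bar{\mat A}_j).
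\end{multline*}

\emph{Contraction.} By \eqref{eq:clip} and \eqref{eq:contr},
\begin{equation}\label{eq:t1}
\Big(\sum_jM_j^2\|\mat H_j-\mat E_j^*\|^2\Big)^{1/2}\le\tfrac14\delta_{t-1}+2\epsilon_0\tau.
\end{equation}

\emph{Fluctuation of $\mathcal S$.} The function $G_j$ is bounded, and it is Lipschitz in $(e^*,e)$ uniformly in $(c,s)$. By Lemma~\ref{lem:unif}, with probability at least $1-dn^{-2}$, for all $j$ and $t$,
\begin{equation}\label{eq:t2}
\|\mat G_j-\mat H_j\|_{(2\rho)}\le C\sqrt{\chi rn\log n}.
\end{equation}

\emph{Model error.} We have $\E\varphi_j(u+\xi)=e^{-\sigma^2\omega_j^2/2}\varphi_j(u)$. By \eqref{eq:rep}, $\bar{\mat A}_j(p)$ is thus obtained from $\mat G_j(p)$ by two replacements: $g(c_p+s_p+\ell_p)$ becomes $\hat{\mat X}(p)$, and $g(s_p+x)$ becomes $g'(s_p+x)$. On the support of $W_j$, the vector $s_p+x$ is bounded. Hence
\begin{equation}\label{eq:t3}
\|\bar{\mat A}_j-\mat G_j\|\le C(\Delta+\gamma).
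\end{equation}

\emph{Sampling.} We use the matrix Bernstein inequality \cite[Theorem 1.6]{tropp}. Let $\mat Z_i$ be independent centered $n_1\times n_2$ matrices with $\|\mat Z_i\|_{\rm op}\le R$. If both $\sum\E\mat Z_i\mat Z_i^\top$ and $\sum\E\mat Z_i^\top\mat Z_i$ have norm at most $V$, then
\[
\Pr\Big(\Big\|\sum_i\mat Z_i\Big\|_{\rm op}\ge u\Big)\le n\exp\Big(\frac{-u^2}{2V+2Ru/3}\Big).
\]
Conditionally on the past, this applies to $\mat A_j-\bar{\mat A}_j$ with $R=CN/m_t$ and $V=CNn/m_t$. Since $m_t\ge n\log n$ and $N\le n^2$, the operator norm is at most $C\sqrt{Nn\log n/m_t}$ with probability at least $1-n^{-3}$. On this event,
\begin{equation}\label{eq:t4}
\|\mat A_j-\bar{\mat A}_j\|_{(2\rho)}\le C\,2^{-t/2}\sqrt N.
\end{equation}

As $T\le2\log_2n$, all these events hold with probability at least $1-Cn^{-2}$. Put $\beta=\Delta+\gamma+\sqrt{\chi rn\log n/N}$. Inserting \eqref{eq:t1}--\eqref{eq:t4} into \eqref{eq:svd} gives
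\[
\delta_t\le\tfrac12\delta_{t-1}+4\epsilon_0\tau+C(\beta+2^{-t/2}).
\]
Summing the geometric series and using $2^T\ge m/(8m_0)$, we obtain
\[
\delta_T\le8\epsilon_0\tau+C\big(\beta+\sqrt{m_0/m}\big).
\]
By \eqref{eq:rep} and \eqref{eq:clip}, the candidate $\mat X'$ of this run satisfies
\[
\|\mat X'-\hat{\mat X}\|\le\Delta+2\Lip(g)(\delta_T+\epsilon_0\tau)+C\gamma(1+\|s\|).
\]
Here $\E\|s\|^2=\int|s|^2d\pi<\infty$. The failure event contributes at most $Cn^{-2}\le C/m$ to the mean squared error. Hence
\[
\E\|\mat X'-\hat{\mat X}\|^2\le2(18\Lip(g)\epsilon_0\tau)^2+C\mathcal R .
\]
Apply Lemma~\ref{lem:select} conditionally to the $\lceil\log n\rceil|\mathfrak G|$ candidates:
\[
\E\|\mat X-\hat{\mat X}\|^2\le8(18\Lip(g)\epsilon_0\tau)^2+C\mathcal R .
\]
In case (i), $\tau=0$ and we take $\epsilon_0=1$. In case (ii), we take $\epsilon_0$ so small that the first term is at most $\epsilon$.
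\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:net}]
The first assertion is Lemma~\ref{lem:tame}. The activations are Lipschitz and the weights are bounded. Induction over the layers gives $\dist(g_{\boldsymbol\theta},g_{\boldsymbol\theta'})\le C|\boldsymbol\theta-\boldsymbol\theta'|$. A grid of mesh $1/n$ thus has $\gamma^2\le C/n^2\le C/m$ and $\log|\mathfrak G|\le C\log n$. Part (i) follows from Theorem~\ref{thm:upper}(i).

For (ii), fix $g_0\in\mathfrak N$. Apply Theorem~\ref{thm:upper}(i) with the transform $g_0$ to the image generated by $g$. The first term of $\mathcal R$ is at most $\dist(g,g_0)^2\int(1+2a+|s|)^2d\pi$. For $g$ in an open neighborhood of $g_0$, this is at most $\epsilon/(2C(g_0,\pi,a))$.

The set $\mathfrak N$ is compact, so finitely many such neighborhoods cover it. Let $\mathfrak G$ consist of their centers, so that $\gamma=0$ for each center. The remaining terms contribute at most $\epsilon/2$ once $m\ge Crn\log n$.
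\end{proof}

\section{Proofs of the Lower Bounds}
\begin{proof}[Proof of Theorem~\ref{thm:crypto}]
Identify $\{0,1\}^k$ with $\{0,\dots,2^k-1\}$ by binary expansion. List all Boolean functions on this set as $P_b$, $0\le b<2^{2^k}$, and put $Q=2^{k+2^k}$. Prescribe
\[
g\big((2^kb+u)/Q\big)=P_b(u)-\tfrac12\qquad(0\le u<2^k).
\]
Piecewise linear interpolation, extended by constants, is a ReLU network with one hidden layer. A one-hidden-layer network with a continuous nonpolynomial activation can interpolate any values at finitely many distinct points \cite[Theorem 5.1]{pinkus}. Interpolating $\pm\operatorname{artanh}\frac12$ with tanh units and applying a final tanh gives the analytic version. Neither network depends on $r$.

Write the $i$th output of $\Pi_r(x)$ as $P_{b_i}(x_{v(i,1)},\dots,x_{v(i,k)})$. For independent uniform seeds $x^1,\dots,x^{n_2}$, put
\[
\mat L(i,j)=\frac1Q\Big(2^kb_i+\sum_{t=1}^k2^{t-1}x^j_{v(i,t)}\Big).
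\]
The entries lie in $[0,1]$. Each column is the same affine function of its seed, so the rank is at most $r+1$. Column $j$ of $g(\mat L)$ is $\Pi_r(x^j)-\frac12$.

Take a polynomial-time algorithm and clip its output to $[-1,1]$, which cannot increase its error. We build a distinguisher. Given a challenge string, choose a uniform pixel $p=(i,j)$. Put the challenge minus $\frac12$ in column $j$, and fill the other columns from fresh seeds. Draw $m$ samples and run the algorithm. Let $y$ be the entry at $p$, and let $I$ indicate that $p$ was not sampled. Accept with probability $\frac12+I\mat X(p)y$.

For a uniform challenge, $y$ is independent of the algorithm's input when $I=1$, so the acceptance probability is $\frac12$. For a pseudorandom challenge, the matrix has the law of $g(\mat L)$ and is independent of $p$. Assumption~\ref{ass:prg} then gives $\E[I\mat X(p)y]=o(1)$. Therefore
\begin{align*}
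\E\|\mat X-\hat{\mat X}\|^2&\ge\E\big[I(\tfrac14-2\mat X(p)y)\big]\\
&=\tfrac14(1-1/N)^m-o(1).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: a mask with finite moments.} Let $U,Z$ satisfy Definition~\ref{def:mask}. Adding an independent Gaussian vector in $U$ preserves (i), so we may assume that $Z$ has a density $f$ on $U$. Its Fourier transform does not vanish on some closed ball of radius $\lambda$ about $0$.

Wiener's lemma states that if $f,f_1\in L^1$ and $\hat f$ has no zero on the compact support of $\hat f_1$, then $f_1=f*w$ for some $w\in L^1$ \cite{rudin}. Hence $\kappa_\lambda=f*w$, with $\int w=1$. For bounded measurable $\varphi$ and $u\in U$,
\begin{multline*}
\int_U\varphi(g(x+u+z))\kappa_\lambda(z)\,dz\\
=\int_Uw(u')\,\E\varphi(g(x+u+u'+Z))\,du'=\E\varphi(g(x+Z)).
\end{multline*}
We may therefore replace $Z$ by a vector with density $\kappa_\lambda$, which has all moments.

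\emph{Step 2: the rows.} Put $k=4K+4$. Give each row $i$ independent uniform indices $v(i,1),\dots,v(i,k)\in[r]$. Call a set of $t$ rows \emph{bad} if no value occurs exactly once among its $kt$ indices. In a bad set, at least $kt/2$ indices repeat an earlier one. A fixed set with $t\le2\sqrt r$ is thus bad with probability at most $2^{kt}(kt/r)^{kt/2}$ when $r$ is large. The expected number of nonempty bad sets of at most $2\sqrt r$ rows is at most
\[
\sum_{t\ge1}\Big(r^K2^k(2k/\sqrt r)^{k/2}\Big)^t=O(1/r).
\]
Fix indices for which there is no such set.

\emph{Step 3: the latent tensor.} Let $Z_{b,j}$, for $b\in[r]$ and $j\in[n_2]$, be independent copies of $Z$. Put
\[
\ell_{(i,j)}=\sum_{t=1}^kZ_{v(i,t),j}.
\]
Each slice is an $n_1\times r$ matrix times an $r\times n_2$ matrix. The column averages of $|\ell_p|^4$ are independent, with means and variances bounded in terms of $k$ and $Z$. Chebyshev's inequality gives the moment condition with probability $1-O(1/n)$ for a suitable $a$.

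\emph{Step 4: limited independence.} Condition on $\mathcal S$. We claim that any set of at most $2\sqrt r$ entries $\hat{\mat X}(p)$ is independent, and that $\hat{\mat X}(p)$ has the law of $g(s_p+Z)$.

Different columns are independent, so consider entries in one column. By Step 2, some $Z_{b,j}$ occurs exactly once among them, say at $p$. Condition on all the other copies of $Z$. The remaining entries are then fixed, and $\hat{\mat X}(p)=g(s_p+u+Z_{b,j})$ for a fixed $u\in U$. By Definition~\ref{def:mask}(i), its law does not depend on the conditioning. Remove $p$ and repeat to obtain the claim.

Put $\mu(s)=\E g(s+Z)$ and $v=\int\Var g(s+Z)\,d\pi(s)$. Let $\Xi$ be a predictor of degree at most $\sqrt r$. Given $\mathcal S$, each of its terms is independent of $\hat{\mat X}(p)$. Hence
\[
\E(\Xi-\hat{\mat X}(p))^2=\E(\Xi-\mu(s_p))^2+v\ge v,
\]
with equality for $\Xi=\mu(s_p)$.

It remains to show that $v>0$. If $\Var g(x+Z)=0$, then by Definition~\ref{def:mask}(i) and continuity, $g$ is constant on $x+U$, as in Lemma~\ref{lem:tame}. By (ii), the variance is therefore positive at some $x$. It is continuous in $x$, and $\pi$ has a positive density, so $v>0$.
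\end{proof}

\begin{thebibliography}{99}
\bibitem{luo} Y. Luo, X.-L. Zhao, D. Meng, and T.-X. Jiang, ``HLRTF: Hierarchical low-rank tensor factorization for inverse problems in multi-dimensional imaging,'' in \emph{Proc. CVPR}, 2022.
\bibitem{fan} J. Fan, ``Multi-mode deep matrix and tensor factorization,'' in \emph{Proc. ICLR}, 2022.
\bibitem{fu} B.-Z. Fu, Z.-L. Han, T.-Z. Huang, X.-L. Zhao, and D. Meng, ``Pre-trained low-rank tensor decomposition for multi-dimensional image recovery,'' arXiv:2609.12843, 2026.
\bibitem{klt} V. Koltchinskii, K. Lounici, and A. B. Tsybakov, ``Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion,'' \emph{Ann. Statist.}, vol. 39, 2011.
\bibitem{dav} M. A. Davenport, Y. Plan, E. van den Berg, and M. Wootters, ``1-bit matrix completion,'' \emph{Inf. Inference}, vol. 3, 2014.
\bibitem{ganti} R. Ganti, L. Balzano, and R. Willett, ``Matrix completion under monotonic single index models,'' in \emph{Proc. NIPS}, 2015.
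\bibitem{ongie} G. Ongie, R. Willett, R. D. Nowak, and L. Balzano, ``Algebraic variety models for high-rank matrix completion,'' in \emph{Proc. ICML}, 2017.
\bibitem{xu} J. Xu, ``Rates of convergence of spectral methods for graphon estimation,'' in \emph{Proc. ICML}, 2018.
\bibitem{hardt} M. Hardt, R. Meka, P. Raghavendra, and B. Weitz, ``Computational limits for matrix completion,'' in \emph{Proc. COLT}, 2014.
\bibitem{dv} A. Daniely and G. Vardi, ``From local pseudorandom generators to hardness of learning,'' in \emph{Proc. COLT}, 2021.
\bibitem{nr} M. Naor and O. Reingold, ``Synthesizers and their application to the parallel construction of pseudo-random functions,'' \emph{J. Comput. Syst. Sci.}, vol. 58, 1999.
\bibitem{sw} T. Schramm and A. S. Wein, ``Computational barriers to estimation from low-degree polynomials,'' \emph{Ann. Statist.}, vol. 50, 2022.
\bibitem{kun} D. Kunisky, ``Low coordinate degree algorithms I: Universality of computational thresholds for hypothesis testing,'' arXiv:2403.07862, 2024.
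\bibitem{siegel} A. Siegel, ``On universal classes of extremely random constant-time hash functions,'' \emph{SIAM J. Comput.}, vol. 33, 2004.
\bibitem{yuxi} C. L. Yu and X. Xi, ``Tensor completion with nearly linear samples given weak side information,'' \emph{Proc. ACM Meas. Anal. Comput. Syst.}, vol. 6, 2022.
\bibitem{ling} J. Li and M. K. Ng, ``Tensor completion using subspace information,'' arXiv:2609.24501, 2026.
\bibitem{jjs} T. Jones-McCormick, A. Jagannath, and S. Sen, ``Provable benefits of unsupervised pre-training and transfer learning via single-index models,'' arXiv:2502.16849, 2025.
\bibitem{lewbel} A. Lewbel, ``Semiparametric qualitative response model estimation with unknown heteroscedasticity or instrumental variables,'' \emph{J. Econometrics}, vol. 97, 2000.
\bibitem{chen} J. Chen, M. K. Ng, and D. Wang, ``Quantizing heavy-tailed data in statistical estimation: (Near) minimax rates, covariate quantization, and uniform recovery,'' arXiv:2212.14562.
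\bibitem{kt} A. T. Kalai and S.-H. Teng, ``Decision trees are PAC-learnable from most product distributions: A smoothed analysis,'' arXiv:0812.0933, 2008.
\bibitem{cmm} E. Cornacchia, D. Mikulincer, and E. Mossel, ``Low-dimensional functions are efficiently learnable under randomly biased distributions,'' arXiv:2502.06443, 2025.
\bibitem{abbe} E. Abbe, E. Boix-Adser\`a, and T. Misiakiewicz, ``The merged-staircase property: A necessary and nearly sufficient condition for SGD learning of sparse functions on two-layer neural networks,'' in \emph{Proc. COLT}, 2022.
\bibitem{dikz} I. Diakonikolas, G. Iakovidis, D. M. Kane, and N. Zarifis, ``Robust learning of multi-index models via iterative subspace approximation,'' arXiv:2502.09525, 2025.
\bibitem{svp} P. Jain, R. Meka, and I. S. Dhillon, ``Guaranteed rank minimization via singular value projection,'' in \emph{Proc. NIPS}, 2010.
\bibitem{gold} O. Goldreich, ``Candidate one-way functions based on expander graphs,'' ECCC Report TR00-090, 2000.
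\bibitem{jls} A. Jain, H. Lin, and A. Sahai, ``Indistinguishability obfuscation from well-founded assumptions,'' in \emph{Proc. STOC}, 2021.
\bibitem{speis} P. Speissegger, ``The Pfaffian closure of an o-minimal structure,'' \emph{J. Reine Angew. Math.}, vol. 508, 1999.
\bibitem{vdd} L. van den Dries, \emph{Tame Topology and O-minimal Structures}. Cambridge Univ. Press, 1998.
\bibitem{beur} A. Beurling, ``Un th\'eor\`eme sur les fonctions born\'ees et uniform\'ement continues sur l'axe r\'eel,'' \emph{Acta Math.}, vol. 77, 1945.
\bibitem{janson} S. Janson, ``Large deviations for sums of partly dependent random variables,'' \emph{Random Struct. Algorithms}, vol. 24, 2004.
\bibitem{cp} E. J. Cand\`es and Y. Plan, ``Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.
\bibitem{tropp} J. A. Tropp, ``User-friendly tail bounds for sums of random matrices,'' \emph{Found. Comput. Math.}, vol. 12, 2012.
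\bibitem{pinkus} A. Pinkus, ``Approximation theory of the MLP model in neural networks,'' \emph{Acta Numer.}, vol. 8, 1999.
\bibitem{rudin} W. Rudin, \emph{Fourier Analysis on Groups}. Interscience, 1962.
\end{thebibliography}

\end{document}
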